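\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Par}{\mathcal{P}_{W,H}}
\newcommand{\tsep}{\mathrel{\perp\!\!\!\perp_{t}}}

\title{A Short Proof of the Do-Calculus Rule\\
for Information Dependency Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of causal inference consists in reading conditional independences off the
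structure of a model. Heymann, De Lara and Chancelier proposed a single rule for
this purpose, valid in the presence of cycles: in a solvable countable model,
topological separation given a set~$W$ of variables and a context~$H$ implies
conditional independence. In this paper, we derive the rule from one identity
between events. We freeze the two separated groups of variables at constant
values, and solvability then shows that the noises producing these values form a
Cartesian product. No subsystem has to be solved and no graphical Markov
property is used. The rule was originally stated for arbitrary contexts, and we
show that it is false in that generality. We determine exactly the pairs $(W,H)$
for which it holds regardless of the surrounding model. Our proof covers all of
them, and also contexts adapted to the separation at hand.
\end{abstract}

\section{Introduction}

To predict the effect of an action from observed data, one needs to know which
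variables may be dropped from a conditional probability. On a Directed Acyclic
Graph (DAG), the three rules of Pearl's do-calculus~\cite{Pearl} answer this
question. When interventions are themselves represented by variables, the three
rules become instances of a single one, about conditional independence in a
context~\cite{Tikka}.

Heymann, De Lara and Chancelier~\cite{HDC} formulate such a rule in
Witsenhausen's intrinsic model~\cite{Wit71,Wit75}, where dependencies are
described by $\sigma$-fields and may be cyclic. Their main theorem
\cite[Theorems~24 and~25]{HDC}, announced as their Theorem~12, asserts that if
$Y$ and $Z$ are topologically separated given a set~$W$ of variables and a
set~$H$ of configurations, then the closures of $Y$ and $Z$ are independent
given $W$ and~$H$.

In this paper, we give a short and self-contained proof. One point must be made
at the outset: \emph{the statement printed in~\cite{HDC} allows any set~$H$, and
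is false as it stands} (Examples~\ref{ex:collider} and~\ref{ex:graph}). Any
proof therefore needs a condition on~$H$. We keep the definitions, the other
hypotheses and the whole conclusion of~\cite{HDC}, and we show that our theorem
includes the largest possible class of pairs $(W,H)$.

\paragraph{Related work and contributions.}
The argument of~\cite{HDC}, the only one that we know of in this setting, has
two long stages. The first (Lemma~20 there) splits the solution map into three
reduced solution maps, by means of Doob's lemma and of a uniqueness argument for
subsystems. The second (Lemma~22 there) establishes a conditional independence
for a pair of coupled fixed point equations.

For graphs without contexts, there is another route, because topological
separation is then equivalent to d-separation~\cite{DCH}. Pearl and
Dechter~\cite{PD} studied d-separation in discrete cyclic systems by counting
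solutions on the two sides of a cut in the moralized ancestral graph. Their
argument discards the equations of the nonancestors, and Neal~\cite{Neal} showed
that uniqueness of the global solution is not enough for their conclusion.
Forr\'e and Mooij~\cite{FM} repaired the result by assuming unique solvability
on every ancestral set (see also~\cite{BFPM}, and~\cite{FGV} for models without
unique solutions). To follow this route, one has to check that assumption,
factorize the ancestral marginals, moralize, and translate between the two
notions of separation.

Our proof uses neither route, but its ingredients have precedents. The product
over the two sides of a cut is the idea of \cite[Lemma~4]{PD}. That a product
probability stays a product when conditioned on a rectangle is familiar from
communication complexity~\cite{KN}, and underlies the structural independence
of~\cite{GMW,Mayer}. Fixing the behavior of some agents and solving for the
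others is a standard device for process functions~\cite{BCRWZ}, which obey an
analogue of Witsenhausen's solvability.

We contribute (i)~a proof of the rule (Theorem~\ref{th:main}) in which the
single identity of Lemma~\ref{lem:factor} replaces both stages of~\cite{HDC},
and (ii)~the exact range of validity of the rule (Proposition~\ref{pr:sharp}).
\medskip

Sect.~\ref{sec:model} recalls the model. Sect.~\ref{sec:results} contains the
counterexamples and the statements. The proofs are gathered in
Sect.~\ref{sec:proofs}, where that of the main theorem takes up
\S\ref{sec:local}--\ref{sec:indep}.

\section{Information Dependency Models and solvability}
\label{sec:model}

In~\S\ref{sec:fields}, we describe the model and its solution map.
In~\S\ref{sec:prec}, we recall conditional precedence. All the notions in this
section are those of~\cite{HDC}.

\subsection{Information fields, policies and solution map}
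\label{sec:fields}

Let $\A$ be a finite set of \emph{agents}. Each agent~$a$ has a set $\Omega_a$
of \emph{noises} and a set $\UU_a$ of \emph{decisions}. These sets are nonempty
and countable, and all their subsets are measurable. For $B\subset\A$, we write
$\Omega_B=\prod_{b\in B}\Omega_b$ and $\UU_B=\prod_{b\in B}\UU_b$, and a
subscript~$B$ on a family indexed by~$\A$ denotes its restriction to~$B$. The set
$\Omega=\Omega_\A$ carries a product probability $\PP=\bigotimes_{a\in\A}\PP_a$,
whose marginal on $\Omega_B$ is denoted by~$\PP_B$.

A \emph{configuration} is an element $(\omega,u)$ of $\HH=\Omega\times\UU_\A$.
We denote by $\cH_B$ the $\sigma$-field on $\HH$ generated by $(\omega,u_B)$.

\begin{definition}[Information Dependency Model]
An \emph{Information Dependency Model} gives each agent $a$ an \emph{information
field} $\cI_a$, which is a subfield of the $\sigma$-field on $\HH$ generated by
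$(\omega_a,u)$. A \emph{policy} of~$a$ is an $\cI_a$-measurable mapping
$\lambda_a:\HH\to\UU_a$. The model is \emph{solvable} if, for every policy profile
$\lambda=(\lambda_a)_{a\in\A}$ and every $\omega\in\Omega$, the equation
\begin{equation}
  u=\lambda(\omega,u)
  \label{eq:loop}
\end{equation}
has exactly one solution $u\in\UU_\A$.
\end{definition}

Once $\lambda$ is fixed, we denote this solution by $U(\omega)$, and we call
$S(\omega)=(\omega,U(\omega))$ the \emph{solution map}. Notice that a constant
mapping is a policy, whatever the information field. In examples, we say that an
agent \emph{observes} a quantity when that quantity generates its information
field. If the observations follow a DAG, the model is solvable by successive
substitution.

\subsection{Conditional precedence and closed sets}
\label{sec:prec}

A \emph{context} is a subset $H\subset\HH$. The trace on $H$ of a $\sigma$-field
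$\mathcal{G}$ is $\mathcal{G}\cap H=\{L\cap H : L\in\mathcal{G}\}$.

\begin{definition}[Conditional precedence]
Given $W\subset\A$ and a context $H$, the set of \emph{parents} of an agent~$a$ is
\begin{equation}
  \Par\,a=\bigcap\,\bigl\{D\subset\A :
  \cI_a\cap H\subset\cH_{D\cup W}\cap H\bigr\}.
  \label{eq:parents}
\end{equation}
A set $B\subset\A$ is \emph{closed} if $\Par\,a\subset B$ for all $a\in B$. The
\emph{closure} $\overline{B}$ of a set $B$ is the smallest closed set that
contains it.
\end{definition}

Closed sets and closures always refer to the pair $(W,H)$ under
consideration.\footnote{The finiteness of $\A$, required in
\cite[Definition~14]{HDC}, matters here. If agents $1,2,\dots$ all copy a
coin~$z$, and if an agent $y$ observes and plays $\limsup_n u_n$, then $y$ has no
parent although $U_y=U_z$.}

\section{Topological separation, contexts and do-calculus}
\label{sec:results}

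In~\S\ref{sec:sep}, we recall topological separation. In~\S\ref{sec:contexts}, we
explain why the context has to be restricted. In~\S\ref{sec:statement}, we state
the rule and its converse.

\subsection{Separating pairs}
\label{sec:sep}

\begin{definition}[Topological separation]
\label{de:sep}
Two sets $Y,Z\subset\A$ are \emph{topologically separated} given $(W,H)$, written
$Y\tsep Z\mid(W,H)$, if there are disjoint closed sets $B$ and $C$ such that
\[
  Y\subset B,\qquad Z\subset C,\qquad W\subset B\cup C .
\]
We then call $(B,C)$ a \emph{separating pair}.
\end{definition}

This is a rewording of \cite[Definition~9]{HDC}, which asks for a splitting
$W=W_Y\sqcup W_Z$ such that $\overline{Y\cup W_Y}$ and $\overline{Z\cup W_Z}$ are
disjoint. Indeed, these two closures form a separating pair. Conversely, a
separating pair provides the splitting $W_Y=W\cap B$, $W_Z=W\cap C$.

\subsection{The context cannot be arbitrary}
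\label{sec:contexts}

According to \cite[Theorem~25]{HDC}, in a solvable model and for pairwise disjoint
$Y,Z,W$, the relation $Y\tsep Z\mid(W,H)$ implies
\begin{equation}
  \PP\bigl(U_Y=\cdot\mid U_W,\,U_{\overline{Z}},\,S\in H\bigr)
  =\PP\bigl(U_Y=\cdot\mid U_W,\,S\in H\bigr),
  \label{eq:rule}
\end{equation}
for all values of the conditioning variables that have positive probability.
(In~\cite{HDC}, this is written in terms of the image probability
$\PP\circ S^{-1}$.) Here are two counterexamples.

\begin{example}[Selection on a collider]
\label{ex:collider}
Each of two agents $y$ and $z$ observes and plays its own noise, a fair bit. A third
agent~$c$ observes $(u_y,u_z)$ and plays their sum modulo~$2$. Take $W=\emptyset$
and $H=\{u_c=0\}$. As $\cI_y$ and $\cI_z$ are subfields of $\cH_\emptyset$, neither
$y$ nor $z$ has a parent, so that $\{y\}\tsep\{z\}\mid(\emptyset,H)$. However,
\[
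  \PP(U_y=1\mid U_z=1,\,S\in H)=1,\qquad \PP(U_y=1\mid S\in H)=\tfrac12 .
\]
The step that fails in the proof of \cite[Theorem~24]{HDC} is the assertion that the
noises of the two sides are still independent after conditioning on $\{S\in H\}$.
\end{example}

\begin{example}[A context of probability one]
\label{ex:graph}
In any solvable model, fix $\lambda$ and take $H=S(\Omega)$. A configuration in~$H$
is determined by~$\omega$. Hence $\cH_\emptyset\cap H$ contains all the subsets
of~$H$, no agent has a parent, and any two disjoint sets are separated given
$(\emptyset,H)$. Since $S\in H$ always holds, \eqref{eq:rule} would make the
decisions of any two agents independent, even when one copies the other.
\end{example}

These examples lead us to the following notions. For $w\in\UU_W$, the \emph{slice}
of $H$ at~$w$ is
\[
  H_w=\{(\omega,u)\in H : u_W=w\},
\]
so that $\{S\in H_w\}=\{S\in H,\ U_W=w\}$.

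\begin{definition}[Product and admissible contexts]
A context $H$ is a \emph{product context} given~$W$ if each slice $H_w$ is a
Cartesian product of subsets of the factors $\Omega_a$ and $\UU_a$, $a\in\A$.
It \emph{leaves free} an agent $a$ if changing $u_a$ alone never affects membership
in~$H$. It is \emph{admissible} for $W$ if it is a product context given $W$ that
leaves free all the agents outside~$W$.
\end{definition}

The whole space $\HH$ is admissible, and so is every context defined by a condition
on $u_W$, however complicated. One may further restrict each noise $\omega_a$ to a
subset that depends on~$u_W$.

\subsection{The do-calculus rule and its range of validity}
\label{sec:statement}

\begin{theorem}[Do-calculus]
\label{th:main}
Consider a solvable Information Dependency Model and a policy profile. Suppose that
$Y\tsep Z\mid(W,H)$, with separating pair $(B,C)$. Suppose also that $H$ is admissible
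for~$W$ or, more generally, that $H$ is a product context given $W$ that leaves free
the agents outside $B\cup C$.

Then $U_B$ and $U_C$ are independent conditionally on $U_W$ and on $\{S\in H\}$. In
particular, so are $U_{\overline{Y}}$ and $U_{\overline{Z}}$, and the
rule~\eqref{eq:rule} holds.
\end{theorem}

The last sentence gives the conclusions of Theorems~24 and~25 of~\cite{HDC}.

\begin{example}[Context specific independence and interventions]
Let $H=\{u_T=t\}$ fix the decisions of a set $T$ of agents, for instance of
intervention variables. For any $X\subset\A$, this context is admissible for
$X\cup T$. Therefore $Y\tsep Z\mid(X\cup T,H)$ implies
\[
  \PP(U_Y=\cdot\mid U_Z,\,U_X,\,U_T=t)=\PP(U_Y=\cdot\mid U_X,\,U_T=t).
\]
This is Rule~1 of~\cite{Tikka}, which is shown there to encompass Pearl's three
rules. The separation criterion used in~\cite{Tikka} also counts $T$ among the
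conditioning variables. By Example~\ref{ex:collider}, separation given $(X,H)$ would
not be enough.
\end{example}

Conversely, no pair $(W,H)$ can be added to the admissible ones. Every other pair
leads to a false inference, as soon as the model has two agents that $W$ and $H$ do
not mention.

\begin{proposition}
\label{pr:sharp}
Let the sets $\A$, $\Omega_a$, $\UU_a$ be given, with $|\UU_a|\geq2$ for all~$a$, and
let $H$ be a context that is not admissible for $W\subset\A$. Adjoin two agents $y,z$
with binary noises and decisions, on which $H$ puts no constraint. Then there are
information fields that follow a DAG, a policy profile, a product probability, and
sets $Y,Z$ with $Y,Z,W$ pairwise disjoint, such that $Y\tsep Z\mid(W,H)$ holds
and~\eqref{eq:rule} fails.
\end{proposition}

\section{Proofs}
\label{sec:proofs}

In~\S\ref{sec:local}, we translate closedness into a property of policies.
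In~\S\ref{sec:factor}, we prove the identity on which the argument rests.
In~\S\ref{sec:indep}, we take probabilities and obtain Theorem~\ref{th:main}.
Proposition~\ref{pr:sharp}, which the theorem does not use, is proved
in~\S\ref{sec:sharp}.

\subsection{Closedness implies locality}
\label{sec:local}

\begin{lemma}
\label{lem:local}
Let $H$ be a product context given $W$, and let $B$ be closed. On each slice $H_w$,
the value $\lambda_B(\omega,u)$ depends only on $(\omega_B,u_B)$.
\end{lemma}

\begin{proof}
Let $a\in B$, and let $h,h'\in H_w$ have the same $(\omega_B,u_B)$. We have to show
that $h'$ belongs to the set $L=\{\lambda_a=\lambda_a(h)\}\in\cI_a$. Since $H_w$ is a
finite product, we can go from $h$ to $h'$ inside $H_w$ by changing, one at a time,
the coordinates in which they differ. So we may assume that there is just one such
coordinate, $\omega_b$ or $u_b$, where $b\notin B$.

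If it is $\omega_b$, then $h'\in L$ because membership in $L$ depends only on
$(\omega_a,u)$. If it is $u_b$, then $b\notin W$ because $u_W$ is constant on $H_w$,
and $b\notin\Par\,a$ because $B$ is closed. By~\eqref{eq:parents}, there is a set
$D\not\ni b$ such that $L$ coincides on $H$ with an element of $\cH_{D\cup W}$.
Membership in that element does not depend on $u_b$, hence $h'\in L$.
\end{proof}

\subsection{Locality implies factorization}
\label{sec:factor}

\begin{lemma}
\label{lem:factor}
In a solvable model, let $\A=B\sqcup C\sqcup E$ and let
\begin{equation}
  R=R_B\times R_C\times(N\times\UU_E)\subset\HH,
  \label{eq:R}
\end{equation}
where $R_B\subset\Omega_B\times\UU_B$, $R_C\subset\Omega_C\times\UU_C$ and
$N\subset\Omega_E$. Suppose that there are mappings $f:R_B\to\UU_B$ and
$g:R_C\to\UU_C$ such that
\begin{equation}
  \lambda_B(\omega,u)=f(\omega_B,u_B),\qquad
  \lambda_C(\omega,u)=g(\omega_C,u_C),\qquad \forall(\omega,u)\in R .
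  \label{eq:local}
\end{equation}
Then, for all $\beta\in\UU_B$ and $\gamma\in\UU_C$,
\begin{equation}
  \{S\in R,\ U_B=\beta,\ U_C=\gamma\}=F(\beta)\times G(\gamma)\times N,
  \label{eq:identity}
\end{equation}
where
\begin{align*}
  F(\beta)&=\{\omega_B : (\omega_B,\beta)\in R_B \text{ and } f(\omega_B,\beta)=\beta\},\\
  G(\gamma)&=\{\omega_C : (\omega_C,\gamma)\in R_C \text{ and } g(\omega_C,\gamma)=\gamma\}.
\end{align*}
\end{lemma}

\begin{proof}
The left-hand side is contained in the right-hand side by~\eqref{eq:R}
and~\eqref{eq:local}, since $U(\omega)$ solves~\eqref{eq:loop}.

Conversely, let $\omega$ belong to the right-hand side. Replace the policies of $B$
and $C$ by the constants $\beta$ and $\gamma$, and keep those of~$E$. The result is a
policy profile, so solvability provides $u\in\UU_\A$ with
\[
  u_B=\beta,\qquad u_C=\gamma,\qquad u_E=\lambda_E(\omega,u).
\]
We have $(\omega,u)\in R$ by~\eqref{eq:R}. Then~\eqref{eq:local} gives
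$\lambda_B(\omega,u)=f(\omega_B,\beta)=\beta=u_B$, and likewise
$\lambda_C(\omega,u)=u_C$. Thus $u$ solves the original equation~\eqref{eq:loop}. By
uniqueness, $U(\omega)=u$, so $\omega$ belongs to the left-hand side.
\end{proof}

\subsection{Factorization implies independence and the do-calculus}
\label{sec:indep}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $w$ with $\PP(S\in H_w)>0$, and let $E=\A\setminus(B\cup C)$. The slice $R=H_w$ has
the form~\eqref{eq:R}, because it is a product and the agents of $E$ are free and
outside~$W$. Lemma~\ref{lem:local}, applied to $B$ and to $C$, gives~\eqref{eq:local}.
As $\PP$ is a product probability, \eqref{eq:identity} yields
\[
  \PP(U_B=\beta,\ U_C=\gamma\mid S\in H_w)
  =\frac{\PP_E(N)}{\PP(S\in H_w)}\;\PP_B\bigl(F(\beta)\bigr)\;\PP_C\bigl(G(\gamma)\bigr).
\]
This joint mass function is a function of $\beta$ times a function of $\gamma$, so
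$U_B$ and $U_C$ are independent given $\{S\in H_w\}$. Since $B$ and $C$ are closed, we
have $Y\subset\overline{Y}\subset B$ and $\overline{Z}\subset C$. The independence of
$U_{\overline{Y}}$ and $U_{\overline{Z}}$ follows, and with it~\eqref{eq:rule}.
\end{proof}

\begin{remark}
\label{rk:blocks}
The product structure inside each of the three blocks served only in
Lemma~\ref{lem:local}. The conclusion of Theorem~\ref{th:main} therefore holds, with
the same proof, for any context whose slices satisfy~\eqref{eq:R} and~\eqref{eq:local}.
\end{remark}

\subsection{Validity in all models implies admissibility}
\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
We keep the notations $\A$ and $\Omega$ for the original agents and their noises. Each
of the new agents $y,z$ observes and plays its own noise, a fair bit, and hence has no
parent. We distinguish two cases.
\smallskip

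\noindent$\bullet$ First, suppose that some agent $c\notin W$ is not free. Choose
$(\omega,u)\in H$ and $(\omega,u')\notin H$ that differ only in the decision of~$c$.
For $b\in\A$, let $\PP_b$ be the point mass at~$\omega_b$. Each $b\in\A\setminus\{c\}$
observes nothing and plays~$u_b$. The agent $c$ observes the decisions of $y$ and $z$,
and plays $u_c$ if they are equal and $u'_c$ otherwise. Then $(\{y\}\cup W,\{z\})$ is a
separating pair for $Y=\{y\}$ and $Z=\{z\}$. Since $U_W$ is constant and
$\{S\in H\}=\{U_y=U_z\}$, the rule fails as in Example~\ref{ex:collider}.
\smallskip

\noindent$\bullet$ Second, suppose that all the agents outside $W$ are free. Each slice
then has the form $H_w=K_w\times\{u : u_W=w\}$ with $K_w\subset\Omega$. As $H$ is not
admissible, we can fix $w$ such that $K_w$ is not a Cartesian product. There are then
$a\in\A$ and $\omega^0,\omega^1\in K_w$ with
\begin{equation}
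  \bigl(\omega^0_a,\omega^1_{\A\setminus\{a\}}\bigr)\notin K_w .
  \label{eq:mix}
\end{equation}
Indeed, otherwise we could replace coordinates one by one, and $K_w$ would be the
product of its projections.

Choose $v\in\UU_\A$ with $v_W=w$ and, for $b\in\A$, let $\PP_b$ be uniform on
$\{\omega_b^0,\omega_b^1\}$. Each $b\in\A$ observes its own noise and one bit, namely
$u_y$ if $b=a$ and $u_z$ if $b\neq a$. When this bit equals~$i$, the agent plays $v_b$
if its noise is $\omega^i_b$, and a fixed different decision if not. The sets
$B=\{y,a\}$ and $C=\{z\}\cup(\A\setminus\{a\})$ are closed, so they form a separating
pair for $Y=B\setminus W$ and $Z=C\setminus W$.

For $i,j\in\{0,1\}$, consider the events
\[
  \Gamma_i=\{U_y=i,\ U_{Y\cap\A}=v_{Y\cap\A}\},\qquad
  \Delta_j=\{U_z=j,\ U_{Z\cap\A}=v_{Z\cap\A}\},
\]
which are determined by $U_Y$ and by $U_Z$ respectively. The event
$\Gamma_i\cap\Delta_j\cap\{U_W=w\}$ consists of a single point of positive probability,
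at which the two bits are $(i,j)$ and the other noises are
$(\omega^i_a,\omega^j_{\A\setminus\{a\}})$. This point lies in $\{S\in H\}$ when $i=j$
but, by~\eqref{eq:mix}, not when $(i,j)=(0,1)$. Hence, given $\{S\in H_w\}$, the events
$\Gamma_0$ and $\Delta_1$ have positive probability while their intersection has
probability zero. Thus $U_Y$ and $U_Z$ are conditionally dependent, and~\eqref{eq:rule}
fails.
\end{proof}

\section{Discussion}

In a cyclic system, the delicate point is to dispose of the agents that belong to
neither side of the separation. Witsenhausen's solvability does this at once, because
it applies to all policies, constant ones included. Whatever the two sides play, the
remaining equations have a solution, and uniqueness for the original policies
identifies it when the two sides satisfy their own equations. This is why the proof
never needs to know whether either side is solvable by itself.

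The argument also shows how little of solvability is used: existence and uniqueness for
the profile under study, and existence for the profiles in which $B\cup C$ is frozen.
The identity~\eqref{eq:identity} is purely set-theoretic. Probability enters only
afterwards, and countability lets us read independence off a mass function.

Last, Proposition~\ref{pr:sharp} is about conditions on $(W,H)$ alone. In a particular
model, the rule may well hold for a context that is not admissible. The general form of
Theorem~\ref{th:main} and Remark~\ref{rk:blocks} give sufficient conditions for this.

\end{document}
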